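# A Short Completeness Proof for Constraint Graphs of Lightweight Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the completeness theorem on which the algebra of lightweight ontologies of Casanova and Magalhães rests. The theorem reduces logical implication between lightweight inclusions, over finite and infinite interpretations, to three tests on a graph. The proof defines a model in a single step, interpreting each role as a union of complete bipartite blocks, and needs neither an unravelling nor a Herbrand universe. It applies to finite and infinite sets of inclusions. For finite sets, the paper then derives that constraint minimization preserves the theory and that the projection and intersection procedures are correct.

## 1 Introduction

In this paper, we revisit the central theorem used by Casanova and Magalhães (2018) to compute operations over lightweight ontologies. The constraints of such ontologies express domains, ranges, cardinality bounds, subsets and disjointness. The theorem states that they imply an inclusion $e \sqsubseteq f$ exactly when an associated graph marks $e$ as empty, marks $f$ as universal, or contains a path from $e$ to $f$.

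The difficult direction, for which those authors refer to (Casanova et al., 2010), calls for a model that violates the inclusion whenever all three tests fail. The obstacle is that each individual must have a prescribed number of successors and predecessors under each role. The usual remedy is to grow the model in stages. Individuals created to meet one requirement bring requirements of their own, so one has to maintain invariants and pass to a limit.

We avoid the stages altogether. Suppose that infinitely many individuals need $k$ successors and infinitely many need $l$ predecessors. Cut the first set into blocks of size $l$ and the second into blocks of size $k$, match the blocks, and join matched blocks completely. All these individuals now have the right degrees. The same idea handles all degrees at once, and the rest of the proof is a short argument about reachability.

Section 2 fixes the definitions. Section 3 contains the whole proof of the completeness theorem. Section 4 applies the theorem to minimization, projection and intersection, with the proofs in the appendix. Section 5 compares the argument with earlier ones, and Section 6 concludes. No result from the literature is assumed.

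## 2 A Formal Framework

The notions in this section are those of (Casanova and Magalhães, 2018).

### 2.1 Lightweight Inclusions

Fix a vocabulary of *atomic concepts* and *atomic roles*. A *role description* $p$ is an atomic role $P$ or its inverse $P^-$, and we set $(P^-)^-=P$. We call *positive* the atomic concepts and the *at-least restrictions* $(\geq n\ p)$, where $n\geq 1$. A *basic* description is either positive or $\bot$. A *concept description* is a basic description $b$ or its negation $\neg b$. Each of $b$ and $\neg b$ is the *complement* of the other. We write $\bar u$ for the complement of $u$, and $\top$ for $\neg\bot$.

**Definition 1**: An inclusion $e\sqsubseteq f$ between concept descriptions is *lightweight* iff $e$ is positive and $f\neq\top$. □

An *interpretation* $s$ has a nonempty, possibly infinite, domain of *individuals*. It assigns a set of individuals to each atomic concept and a binary relation to each atomic role. Further, $s(\bot)=\varnothing$, the relation $s(P^-)$ is the inverse of $s(P)$, the set $s(\neg b)$ is the complement of $s(b)$, and $s(\geq n\ p)$ consists of the individuals with at least $n$ distinct $s(p)$-successors.

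The interpretation is a *model* of $u\sqsubseteq v$ iff $s(u)\subseteq s(v)$. We write $\Sigma\vDash\sigma$ when every model of all inclusions in $\Sigma$ is a model of $\sigma$. An inclusion is *valid* iff it holds in every interpretation.

### 2.2 Constraint Graphs

Let $\Sigma$ be a set of lightweight inclusions and $\Omega$ be a set of concept descriptions.

**Definition 2**: The *nodes* of the graph $g(\Sigma,\Omega)$ are the following descriptions and their complements:

- the members of $\Omega$ and both sides of each inclusion in $\Sigma$;
- $(\geq 1\ P)$ and $(\geq 1\ P^-)$, for each atomic role $P$ occurring in $\Sigma$ or $\Omega$.

Its *arcs* are:

- $(e,f)$, for each $e\sqsubseteq f$ in $\Sigma$;
- a *tautological arc* from $(\geq n\ p)$ to $(\geq m\ p)$, whenever both are nodes and $m<n$;
- the *dual* $(\bar v,\bar u)$ of each arc $(u,v)$ above. □

We write $u\to v$ when there is a path, possibly of length 0, from $u$ to $v$. Because of the dual arcs, $u\to v$ iff $\bar v\to\bar u$.

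**Definition 3**: The *$\bot$-nodes* form the least set of nodes such that:

(B1) $\bot$ is a $\bot$-node, if it is a node.

(B2) If $u\to b$ and $u\to\neg b$ for some $b$, then $u$ is a $\bot$-node.

(B3) If $u\to v$ and $v$ is a $\bot$-node, then so is $u$.

(B4) If $(\geq 1\ p)$ is a $\bot$-node, then so is $(\geq 1\ p^-)$.

A *$\top$-node* is the complement of a $\bot$-node. □

The *constraint graph* $G(\Sigma,\Omega)$ has one node for each strongly connected component of $g(\Sigma,\Omega)$, *labeled* with the members of that component. We omit $\Omega$ when it is empty.

Casanova and Magalhães define $\bot$-nodes on $G(\Sigma,\Omega)$ and give each a rank. The ranks only order the applications of (B1)–(B4), and (B3) makes the set of $\bot$-nodes a union of components. Hence both definitions select the same descriptions. Since collapsing components also preserves reachability, we may work with $g(\Sigma,\Omega)$.

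## 3 Completeness of the Decision Procedure

### 3.1 Realizing Profiles

A *coordinate* $c$ is an atomic concept or a role description. We also write an atomic concept $A$ as $(\geq 1\ A)$, so that every positive description has the form $(\geq n\ c)$.

**Definition 4**: A *profile* $t$ assigns a value $t(A)\in\{0,1\}$ to each atomic concept and a value $t(p)\in\{0,1,2,\dots,\infty\}$ to each role description. It *satisfies* $(\geq n\ c)$ iff $t(c)\geq n$, never satisfies $\bot$, and satisfies $\neg b$ iff it does not satisfy $b$. It satisfies $u\sqsubseteq v$ iff it satisfies $\bar u$ or $v$.

A set $\Pi$ of profiles is *balanced* iff, for each role description $p$, if $t(p)>0$ for some $t\in\Pi$, then $t'(p^-)>0$ for some $t'\in\Pi$. □

The *profile of an individual* records which atomic concepts contain it and how many $p$-successors it has, for each $p$. An individual lies in $s(u)$ iff its profile satisfies $u$. Thus $s$ is a model of $\Sigma$ iff the profiles of all its individuals satisfy $\Sigma$.

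**Proposition 1** (Realization): Every nonempty balanced set $\Pi$ is the set of profiles of the individuals of some interpretation.

**Proof**

Choose an infinite set $I$ with $|I|\geq|\Pi|$. Take $\Pi\times I$ as the domain, and put $(t,i)$ in $s(A)$ iff $t(A)=1$.

Fix an atomic role $P$. Let $K$ and $L$ be the sets of nonzero values of $t(P)$ and of $t(P^-)$, respectively, for $t\in\Pi$. By balance, $K$ and $L$ are both empty or both nonempty. For $k\in K$ and $l\in L$, the sets

$$X_k=\{(t,i) : t(P)=k\},\qquad Y_l=\{(t,i) : t(P^-)=l\}$$

have cardinality $|I|$. So does any disjoint union of $|I|$ nonempty countable sets. Reading size $\infty$ as countably infinite, we can therefore partition

- each $X_k$ into blocks $X_{k,l,j}$ of size $l$, one for each $(l,j)\in L\times I$;
- each $Y_l$ into blocks $Y_{k,l,j}$ of size $k$, one for each $(k,j)\in K\times I$.

Define

$$s(P)=\bigcup_{k\in K,\ l\in L,\ j\in I} X_{k,l,j}\times Y_{k,l,j}.$$

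A member of $X_k$ lies in exactly one block $X_{k,l,j}$, so its successors are the $k$ members of $Y_{k,l,j}$. An individual that lies in no $X_k$ has no successors. Symmetrically, a member of $Y_l$ has $l$ predecessors, and an individual in no $Y_l$ has none. Hence $(t,i)$ has profile $t$. □

### 3.2 The Completeness Theorem

Theorem 1 of (Casanova and Magalhães, 2018) is the case of the following statement in which $e\sqsubseteq f$ is lightweight and $\Omega=\{e,f\}$.

**Theorem 1** (Completeness): Let $\Sigma$ be a finite or infinite set of lightweight inclusions, $\Omega$ be a set of concept descriptions, and $e$ and $f$ be nodes of $g(\Sigma,\Omega)$. Then $\Sigma\vDash e\sqsubseteq f$ iff

(i) $e$ is a $\bot$-node, or

(ii) $f$ is a $\top$-node, or

(iii) $e\to f$.

**Proof**

($\Leftarrow$) In a model $s$ of $\Sigma$, we have $s(u)\subseteq s(v)$ for each arc $(u,v)$, and hence whenever $u\to v$. The nodes that $s$ interprets as empty are therefore closed under (B1)–(B3). They are closed under (B4) because a relation is empty iff its inverse is. So all $\bot$-nodes are empty in $s$, and each of (i)–(iii) gives $s(e)\subseteq s(f)$.

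($\Rightarrow$) Call a set $T$ of nodes *coherent* iff it is closed under following arcs and contains neither a $\bot$-node nor a complementary pair. The empty set is coherent. By (B2) and (B3), so is $R(u)=\{v : u\to v\}$, whenever $u$ is not a $\bot$-node.

For coherent $T$, define a profile by

$$t_T(c)=\sup\{n : (\geq n\ c)\in T\},\qquad\text{where }\sup\varnothing=0.$$

Since $T$ is closed under the tautological arcs and $\bot\notin T$,

$$t_T\text{ satisfies a basic node } b \iff b\in T. \tag{1}$$

Since $T$ has no complementary pair, it follows that $t_T$ satisfies every member of $T$, including the negated ones.

The profile $t_T$ also satisfies each inclusion $a\sqsubseteq a'$ in $\Sigma$. Indeed, if $t_T$ satisfies $a$, then $a\in T$ by (1), so $a'\in T$ and $t_T$ satisfies $a'$.

The set $\Pi=\{t_T : T\text{ coherent}\}$ is balanced. For if $t_T(p)>0$, then $(\geq 1\ p)$ is a node and belongs to $T$, so it is not a $\bot$-node. By (B4), neither is $(\geq 1\ p^-)$. Hence $T'=R((\geq 1\ p^-))$ is coherent, and $t_{T'}(p^-)>0$. Proposition 1 now gives a model $s$ of $\Sigma$ in which every $t_T$ is the profile of some individual.

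Suppose that (i)–(iii) all fail. Then $R(e)$ and $R(\bar f)$ are coherent. So is their union $T$, since a complementary pair $v\in R(e)$, $\bar v\in R(\bar f)$ would give $e\to v\to f$. An individual with profile $t_T$ lies in both $s(e)$ and $s(\bar f)$. Therefore $\Sigma\nvDash e\sqsubseteq f$. □

**Example 1**: Let

$$\Sigma=\{\,A\sqsubseteq(\geq 2\ P),\quad (\geq 1\ P^-)\sqsubseteq A,\quad (\geq 2\ P^-)\sqsubseteq\bot\,\}.$$

The only $\bot$-nodes are $\bot$ and $(\geq 2\ P^-)$, and there is no path from $A$ to $\bot$. So $\Sigma\nvDash A\sqsubseteq\bot$. In the construction, $K=\{1,2\}$ and $L=\{1\}$, and each block of $s(P)$ joins one individual to one or two successors.

Every model of $\Sigma$ satisfies $2|s(A)|\leq|s(P)|\leq|s(A)|$, so $s(A)$ is empty in every finite model. Thus no proof of Theorem 1 can rely on finite models alone. □

## 4 Correctness of the Operations

Throughout this section, the sets of inclusions are finite. We recall the procedures of (Casanova and Magalhães, 2018) and state their Theorems 2, 3 and 4. The appendix contains the proofs.

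### 4.1 Minimization

Two subroutines act on a constraint graph whose $\bot$-nodes are tagged. Call a node of this graph *positive* if all its labels are.

**MinimizeGraph** performs deletions of the following kind. Given arcs $(L,M)$, $(M,N)$ and $(L,N)$, where $L$ is positive and $(L,N)$ is not tautological, it removes $(L,N)$ and its dual.

**GenerateConstraints** visits each positive node $M$.

- If $M$ is tagged as a $\bot$-node, it outputs $e\sqsubseteq\bot$ for each label $e$ of $M$.
- Otherwise, it outputs a cycle of inclusions through the labels of $M$. For each arc $(M,N)$ whose dual has not been treated, it also outputs an inclusion from one label of $M$ to one label of $N$.

**MinimizeConstraints** applies the two subroutines, in this order, to $G(\Sigma)$.

**Theorem 2** (Equivalence): For a finite set $\Sigma$ of lightweight inclusions, the output of **MinimizeConstraints** has the same models as $\Sigma$. □

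### 4.2 Projection

Let $W$ be a subset of the vocabulary. **Projection** takes the transitive closure of $G(\Sigma)$, erases the labels that use terms outside $W$, and removes the nodes left without labels. The tags are kept. It applies the two subroutines to the resulting graph $G_W$ and returns a set $\Gamma_P$.

**Theorem 3** (Correctness of **Projection**): Let $\Sigma$ be a finite set of lightweight inclusions and $\sigma$ be a lightweight inclusion that uses only terms in $W$. Then $\Gamma_P\vDash\sigma$ iff $\Sigma\vDash\sigma$. □

### 4.3 Intersection

Given $\Sigma_1$ and $\Sigma_2$, **Intersection** builds the graphs $g_k=g(\Sigma_k,\Omega)$, for $k=1,2$, where $\Omega$ contains the sides of all inclusions in $\Sigma_1\cup\Sigma_2$. The two graphs have the same nodes. The procedure collects a set $\Sigma_3$ as follows, where $e$ ranges over the positive nodes.

(a) If $e$ is a $\bot$-node of $g_1$, it adds $e\sqsubseteq\bot$ when $e$ is also a $\bot$-node of $g_2$. It also adds $e\sqsubseteq f$ whenever $f$ is a $\top$-node of $g_2$ or $e\to f$ in $g_2$.

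(b) Otherwise, it adds $e\sqsubseteq f$ whenever $f\neq e$, $e\to f$ in $g_1$, and one of (i)–(iii) holds in $g_2$.

We ignore the valid inclusions $e\sqsubseteq\top$. The result $\Gamma_N$ is the output of **MinimizeConstraints** on $\Sigma_3$. All inclusions are read over the union of the two vocabularies.

**Theorem 4** (Correctness of **Intersection**): Let $\Sigma_1$ and $\Sigma_2$ be finite sets of lightweight inclusions and $\sigma$ be a lightweight inclusion. Then $\Gamma_N\vDash\sigma$ iff $\Sigma_1\vDash\sigma$ and $\Sigma_2\vDash\sigma$. □

We make no claim about the difference operation. Theorem 5 of (Casanova and Magalhães, 2018) asserts that no lightweight consequence of the computed difference follows from $\Sigma_2$. As printed, this fails for valid inclusions such as $A\sqsubseteq A$.

## 5 Related Work

Constraint graphs and the completeness theorem are due to Casanova et al. (2010), whose proof builds a canonical Herbrand interpretation. The procedures and statements of Section 4 come from Casanova and Magalhães (2018). Their proofs of Theorems 3 and 4 use a corollary about descriptions absent from the graph, which that paper does not state, and their proof of Theorem 4 distinguishes nine cases. Proposition 2 in the appendix plays the role of that corollary, and two cases then suffice.

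The closest other argument is that of Artale et al. (2009). They embed DL-Lite with number restrictions into one-variable first-order logic, and recover the roles by an unravelling that repairs missing successors, stage by stage, with fresh copies of individuals. Two ideas that we use are found there: an individual matters only through the basic descriptions it satisfies, and the only global condition on a role is that its domain and range are empty together. Kontchakov et al. (2010) likewise work with realizable sets of types to compare ontologies.

We therefore do not claim the statement of Proposition 1 as new. The simplification lies in its proof, where one formula replaces the sequence of partial interpretations, its invariants and its limit. We also need no translation into another logic. The results of Artale et al. cover more than ours, including assertions about named individuals.

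Treating relations as biregular graphs is a known technique for logics with counting (Kopczyński and Tan, 2015). In finite models it leads to arithmetic conditions, as does the interaction of subset and cardinality constraints (Calvanese and Lenzerini, 1994). Infinitely many copies of each profile make these conditions disappear.

Finally, the use of reachable sets in a graph closed under contraposition is the classical reasoning for 2-satisfiability (Even et al., 1976; Aspvall et al., 1979). Lembo et al. (2013) use graph reachability to classify OWL 2 QL ontologies, which have no cardinality bounds.

## 6 Conclusions

We proved the completeness of constraint graphs from two observations. The nodes reachable from a node that is not a $\bot$-node describe a profile satisfying the constraints, and complete bipartite blocks realize all such profiles in one model. The same realization step handles inclusions whose sides are not nodes, which yields the correctness of projection and intersection for finite sets of constraints. The construction treats each role separately, so it does not cover role inclusions.

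## Appendix

We assume that $\bot$ and $\top$ are nodes of every graph. If they are missing, adding them as isolated nodes affects neither the other nodes nor the outputs of the procedures. We use two facts.

(F1) *No arc leaves $\bot$, enters $\top$, or goes from a negated description to a basic one.* This is immediate from Definitions 1 and 2. Consequently, a component that contains a positive description contains only positive ones. Also, if $u\to v$ and $u\neq v$, then $u$ or $\bar v$ is positive.

(F2) *Every $\bot$-node is basic.* The interpretation with one individual and all atomic concepts and roles empty is a model of $\Sigma$. Negated descriptions are nonempty in it, whereas $\bot$-nodes are empty in every model.

**Proposition 2** (Rounding): Let $\mathcal N$ be the set of nodes of a graph as in Definition 2, with $\bot\in\mathcal N$, and let $\sigma$ be a lightweight inclusion that is not valid. There is an inclusion $\sigma^\circ$ between members of $\mathcal N$, using only terms of $\sigma$, such that:

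(a) $\sigma^\circ$ implies $\sigma$.

(b) Every set $\Sigma$ of lightweight inclusions between members of $\mathcal N$ that implies $\sigma$ also implies $\sigma^\circ$.

**Proof**

Weaken each description $u\neq\bot$ to a node $u^\circ$ as follows:

- $(\geq n\ c)^\circ$ is the node $(\geq m\ c)$ with the largest $m\leq n$;
- $(\neg(\geq n\ c))^\circ$ is the node $\neg(\geq m\ c)$ with the least $m\geq n$;
- $u^\circ=\top$ if there is no such node, or if $u=\top$.

Write $\sigma$ as $u\sqsubseteq\bar v$, which says that $u$ and $v$ are disjoint. Let $\sigma^\circ$ be $u^\circ\sqsubseteq\overline{v^\circ}$. Since $u\sqsubseteq u^\circ$ and $v\sqsubseteq v^\circ$ are valid, (a) holds.

For (b), suppose that a model $s$ of $\Sigma$ has an individual whose profile $t$ satisfies $u^\circ$ and $v^\circ$. Since $\sigma$ is not valid, $u$ and $v$ together allow a nonempty interval of values in each coordinate. Move each coordinate of $t$ to the nearest allowed value. The resulting profile $t'$ satisfies $u$ and $v$.

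We claim that $t$ and $t'$ satisfy the same nodes. Raising $t(c)$ to $n$, on account of $(\geq n\ c)$, affects a node $(\geq m\ c)$ only if $t(c)<m\leq n$. Lowering it to $n-1$, on account of $\neg(\geq n\ c)$, affects that node only if $n\leq m\leq t(c)$. Both are impossible, because $t$ satisfies $u^\circ$ and $v^\circ$.

Obtain $t''$ from $t$ by setting the coordinates $P$ and $P^-$ to 1 for every role $P$ that does not occur in $\mathcal N$. It too satisfies the same nodes as $t$, so $t'$ and $t''$ satisfy $\Sigma$.

The profiles of the individuals of $s$ form a balanced set, which stays balanced when we add $t'$ and $t''$. For roles occurring in $\mathcal N$, this is because $(\geq 1\ P)$ and $(\geq 1\ P^-)$ are nodes. For the other roles, $t''$ is a witness. Proposition 1 gives a model of $\Sigma$ with an individual of profile $t'$, and this model violates $\sigma$. □

**Proposition 3** (Generated constraints): Let $\Sigma$ be finite, let $H$ be $G(\Sigma)$ or $G_W$, and let $\Gamma$ be the result of applying **MinimizeGraph** and **GenerateConstraints** to $H$. Then $\Sigma$ implies every member of $\Gamma$, and $\Gamma$ implies every inclusion between labels of $H$ that $\Sigma$ implies.

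**Proof**

The graph $H$ is acyclic and closed under duality. For labels $e$ and $f$, it has a path from the node of $e$ to the node of $f$ iff $e\to f$ in $g(\Sigma)$.

Each deletion preserves these properties. Indeed, the dual of $(L,N)$ shares its tail or its head with $(L,N)$ only if it equals $(L,N)$. So $(L,M)$ and $(M,N)$ survive the deletion, as do their duals, and both deleted arcs have detours.

Every generated inclusion therefore meets condition (i) or (iii) of Theorem 1, and follows from $\Sigma$.

Conversely, by (F2), $\Gamma$ forces every label tagged as a $\bot$-node to be empty. It forces the labels of each positive node to be equivalent, either by a cycle or by making them all empty. The same then holds for the dual nodes.

By (F1), each surviving arc or its dual leaves a positive node. Either the labels of that node are forced to be empty, or an inclusion was generated for one of the two arcs. In both cases, $\Gamma$ implies the inclusions along both arcs.

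Hence $\Gamma$ implies every inclusion between labels that meets (i), (ii) or (iii). By Theorem 1, these are all the inclusions between labels that $\Sigma$ implies. □

**Proof of Theorem 2**

Apply Proposition 3 to $H=G(\Sigma)$. Every member of $\Sigma$ is an inclusion between labels of $H$. □

**Proof of Theorem 3**

($\Rightarrow$) By Proposition 3, $\Sigma$ implies every member of $\Gamma_P$.

($\Leftarrow$) Assume that $\Sigma\vDash\sigma$ and that $\sigma$ is not valid. Round $\sigma$ to the nodes of $g(\Sigma)$. By Proposition 2, $\Sigma\vDash\sigma^\circ$ and the sides of $\sigma^\circ$ are labels of $G_W$. By Proposition 3, $\Gamma_P\vDash\sigma^\circ$, and so $\Gamma_P\vDash\sigma$. □

**Proof of Theorem 4**

By Theorem 2, we may replace $\Gamma_N$ by $\Sigma_3$.

($\Rightarrow$) By Theorem 1, each member of $\Sigma_3$ follows from $\Sigma_1$ and from $\Sigma_2$.

($\Leftarrow$) Assume that both sets imply $\sigma$ and that $\sigma$ is not valid. Round $\sigma$ to the common nodes of $g_1$ and $g_2$, and write $\sigma^\circ$ as $e\sqsubseteq f$. By Proposition 2 and Theorem 1, one of (i)–(iii) holds in each graph. Since $\sigma^\circ$ implies $\sigma$, it is not valid, so $e\neq\bot$, $f\neq\top$ and $e\neq f$.

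We may replace $e\sqsubseteq f$ by the equivalent inclusion $\bar f\sqsubseteq\bar e$. This exchanges (i) with (ii) and preserves (iii).

Case 1: (i) or (ii) holds in $g_1$. We may assume (i). Then $e$ is positive by (F2), and step (a) puts $e\sqsubseteq\bot$ or $e\sqsubseteq f$ in $\Sigma_3$.

Case 2: Only (iii) holds in $g_1$. By (F1), we may assume that $e$ is positive. Step (b) then puts $e\sqsubseteq f$ in $\Sigma_3$.

In both cases $\Sigma_3\vDash\sigma^\circ$, and hence $\Sigma_3\vDash\sigma$. □
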